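# Blind Subspace Detection with Few Receiver Channels: The Cost of Clutter Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver that reads all of its sensors can detect a known target subspace in unknown clutter of rank $d$ from a number of snapshots that does not grow with the clutter power. We determine what happens when it reads only $k$ adaptively chosen linear combinations of each snapshot, as analog and hybrid arrays do. If $k>d$, the number of snapshots remains bounded in the clutter-to-noise ratio $\kappa$. If $k\le d$ and $j=d+1-k$, the minimax number of snapshots for large $\kappa$ is, up to absolute constants,
$$\frac{j\,\log\kappa}{\log(1+k^2/j^2)}.$$
With few channels this is $d^3k^{-2}\log\kappa$, which is also the cost of learning an entire covariance matrix in dimension of order $d$. When the clutter modes have comparable powers, $k^2/j^2$ is replaced by $k/j$. For $1\ll j\ll d$ we obtain the leading constant. The lower bounds hold for every adaptive receiver. They come from limiting the growth of the volume of the posterior Fisher information by a matrix Hardy inequality.

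## I. Introduction

A receiver must decide whether a signal from a known subspace is present under noise and much stronger low-rank clutter. No target-free data are available. We ask how the number of snapshots it needs depends on the power of the clutter.

Let $H_S\subset\mathbb R^n$ be the target subspace, with orthogonal projector $P_S$. The snapshots are independent vectors
$$r_t\sim\mathcal N(0,\ I+L+T),\qquad t=1,\dots,m.$$
The clutter covariance $L\succeq0$ has rank at most $d$ and norm at most $\kappa$. All principal angles between its range $H_C$ and $H_S$ are at least $\theta$. The hypotheses on the target covariance are
$$\mathcal H_0:\ T=0,\qquad\qquad \mathcal H_1:\ \mu P_S\preceq T\preceq\kappa P_S .$$
The parameters $\theta\in(0,\pi/2)$, $\mu>0$, $\kappa\ge\max(2,\mu)$ and $d\ge1$ are known, and $1\le\dim H_S\le n-d$.

**Problem 1.** *Decide between $\mathcal H_0$ and $\mathcal H_1$ when $H_C$ is known.*

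The matched subspace detector [2] solves this problem by projecting the clutter away. Its performance does not depend on $\kappa$.

**Problem 2.** *Decide between $\mathcal H_0$ and $\mathcal H_1$ when $H_C$ is unknown and each $r_t$ is fully observed.*

Shi, Zhang and Wang [1] proposed the volume-correlation detector for this setting. Without noise it reaches a breakpoint after $d+1$ snapshots, however strong the clutter is. It acquires the clutter subspace along the way, a feature they call "detecting while learning". Independence of the clutter power is also the main attraction of the classical sample-support rules for adaptive arrays [3], [4].

These methods use all $n$ coordinates of each snapshot. Many arrays instead combine their sensors in analog hardware and digitize only a few channels.

**Problem 3.** *The subspace $H_C$ is unknown. Before snapshot $t$, the receiver chooses $W_t\in\mathbb R^{n\times k}$, where $1\le k\le n$, as any measurable function of its past observations and private randomness. It then observes only $W_t^Tr_t$. Find the least number $m^*$ of snapshots for which both error probabilities can be made at most $1/10$, for all admissible $L$ and $T$.*

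Algorithms for such receivers have a long history. They include weight perturbation [5], [6], null-space learning from energy measurements [7], and recent hybrid schemes [8]–[10]. The closest statistical theory concerns learning from compressed samples [11], [12]. In particular, Azizyan, Krishnamurthy and Singh [11] found the scale $n^3/k^2$ for covariance estimation from random projections. Their error is measured against the largest eigenvalue, so resolving a target near the noise level would cost a power of $\kappa$. Lower bounds for adaptive queries are known in derivative-free optimization with additive noise [13]. In Problem 3, however, the fluctuations of a beam shrink as the beam improves. To our knowledge, neither the optimal dependence on $d$ and $k$ nor the necessity of a factor $\log\kappa$ was known for general adaptive receivers.

In this paper we determine $m^*$ for strong clutter, up to absolute constants, for every $k$ and $d$. The breakpoint $d+1$ of [1] reappears as a threshold on the number of channels. Write $j=d+1-k$ for the number of missing channels. Call the clutter *balanced* if it has exactly $d$ nonzero eigenvalues, all in $[\kappa/\chi,\kappa]$ for a known $\chi\ge2$. Let $m^*_\chi$ be the value of $m^*$ under this restriction. As $\kappa\to\infty$, with $\chi$ fixed and sufficiently large, the orders are as follows.

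| Channels | Arbitrary clutter | Balanced clutter |
|---|---|---|
| $k\ge d+1$ | bounded | bounded |
| $d/2<k\le d$ | $j\log\kappa/\log(1+d/j)$ | $j\log\kappa/\log(1+d/j)$ |
| $1\le k\le d/2$ | $d^3k^{-2}\log\kappa$ | $d^2k^{-1}\log\kappa$ |

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_p$ for the $p$-th largest singular value, and TV for total variation distance. A Gaussian matrix has independent $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive absolute constants, and $C_0$ denotes a large constant depending only on $\theta$ and $\mu$. All three may change between occurrences. The symbol $\asymp$ hides absolute constants only.

Section II collects the background. Section III gives the detectors, and Section IV gives the matching lower bounds. Section V discusses consequences and open questions. The proofs are in the appendices.

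## II. Preliminary Background

### A. Volumes and determinants

The volume of $F=[f_1,\dots,f_p]$ is $\det(F^TF)^{1/2}$. It equals the product of the distances from each $f_i$ to the span of its predecessors [1, Appendix A]. If these distances are all at least $\zeta$, then for $z>0$,
$$\det\Big(I+z\sum_i f_if_i^T\Big)=\det(I_p+zF^TF)\ge(z\zeta^2)^p. \tag{1}$$
The function $\log\det$ is increasing and concave on positive definite matrices. If $A\succ0$, $0\preceq\Delta\preceq\gamma A$ and $\operatorname{rank}\Delta\le k$, then
$$\log\det(A+\Delta)\le\log\det A+k\gamma. \tag{2}$$

### B. Gaussian matrices

We use the following standard estimates [18]–[20]. If $\Gamma$ is a $p\times p'$ Gaussian matrix with $p\le p'$, then
$$\mathbb P\{\sigma_p(\Gamma)\le z/\sqrt p\}\le Cz,\qquad \mathbb P\{\|\Gamma\|>C\sqrt{p'}\}\le10^{-3}, \tag{3}$$
and
$$\mathbb E\,\sigma_p(\Gamma)^{-4}\le C/p'^2\qquad\text{if }p'\ge10p. \tag{4}$$
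For $0<\delta<1$, the sample covariance $\hat\Sigma$ of $CN\delta^{-2}$ vectors from $\mathcal N(0,\Sigma)$ in $\mathbb R^N$ satisfies
$$(1-\delta)\Sigma\preceq\hat\Sigma\preceq(1+\delta)\Sigma \tag{5}$$
with probability at least $0.999$. Finally, Pinsker's inequality gives
$$\mathrm{TV}(\mathcal N(u,I),\mathcal N(0,I))\le\|u\|/2,\qquad \mathrm{TV}(\mathcal N(0,I+E),\mathcal N(0,I))\le C\|E\|_F. \tag{6}$$

### C. Comparing adaptive experiments

Let $P,P'$ be two laws of a sequence $(Y_0,\dots,Y_m)$. Let $\Delta_t$ be the TV distance between their conditional laws of $Y_t$, given a common past. Coupling each step maximally until the first disagreement gives, for every $z>0$,
$$\mathrm{TV}(P,P')\le\sum_{t=0}^m\mathbb E_P\Delta_t,\qquad \mathrm{TV}(P,P')\le(m+1)z+P\{\max_t\Delta_t>z\}. \tag{7}$$

## III. The Detectors with $k$ Channels

### A. Main Idea

A receiver can replace $r$ by $A^Tr$, for any known invertible $A$, simply by replacing $W$ with $AW$. Our detectors use such changes of coordinates to remove the large condition number. They then estimate the covariance in the relative sense (5) and test a ratio of volumes.

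Fix a unit vector $s\in H_S$. The detectors operate in a *working space* $\mathcal E\ni s$ of dimension $N$. There are two choices, each with a constant $h$ that bounds the squared norm of a nulling beam.

- The *full* space is $\mathcal E=\mathbb R^n$, with $h=\sin^{-2}\theta$.
- The *reduced* space is spanned by $s$ and $d$ independent standard Gaussian vectors in $s^\perp$. Here $N=d+1$ and $h=Cn^2\sin^{-2}\theta$.

Let $\Sigma$ be the covariance of a snapshot projected onto $\mathcal E$. Then $I\preceq\Sigma\preceq3\kappa I$.

The basic subroutine is the *block estimate*. Split the coordinates into groups of size at most $\max(1,\lfloor k/2\rfloor)$, using as few groups as possible. For each ordered pair of groups $(\mathcal I,\mathcal J)$, average $r_{\mathcal I}r_{\mathcal J}^T$ over fresh snapshots. When $k=1$, average
$$\tfrac14\big[(r_{\mathcal I}+r_{\mathcal J})^2-(r'_{\mathcal I}-r'_{\mathcal J})^2\big]$$
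over pairs of fresh snapshots $r,r'$ instead. Assemble the blocks and symmetrize.

**Lemma 1.** *Let $k\le N$ and $0<\delta<1$. For any covariance $\Sigma$ on $\mathbb R^N$, the block estimate from $C\delta^{-2}N^3/k^2$ snapshots has operator-norm error at most $\delta\|\Sigma\|$, with probability at least $0.99$.*

We call $\delta$ the accuracy of the block estimate.

### B. The detector for any number of channels

**Detector 1.**

- *Initial Step.* Let $K$ bound the condition number in the current coordinates. By default $K=3\kappa$. Put $\delta=\min\{1/4,\ \mu/(8h)\}$.
- *Step 1.* Repeat the following $\lceil2\log K\rceil$ times. Form a block estimate of accuracy $0.01$, and let $B$ be its positive part. Put $\bar B=B+\|B\|I$, or $\bar B=I$ if $B=0$. Replace $r$ by $\bar B^{-1/2}r$.
- *Step 2.* Form a block estimate of accuracy $\delta/300$. Transform it back to the original coordinates of $\mathcal E$ and call it $\hat\Sigma$.
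- *Step 3.* Declare a target if
$$V:=\inf\{w^T\hat\Sigma w-(1-\delta)\|w\|^2:\ w\in\mathcal E,\ s^Tw=1\}>\mu/2 .$$

When $\hat\Sigma-(1-\delta)I$ is positive definite, $V$ is its determinant divided by the determinant of its restriction to $s^\perp$. Thus $V$ is a ratio of squared volumes. Step 1 adapts the recursive preconditioning that Kamath, Li, Singhal and Ullman [14] used for private covariance estimation.

### C. The detectors for two special regimes

When few channels are missing, the receiver only has to choose which $j$ directions to ignore. A good choice turns out to be the span of the last $j$ vectors it has seen. In the next detector, "whiten" means to apply the inverse square root of a sample covariance formed from $CN$ snapshots.

**Detector 2 (near the breakpoint).**

- *Initial Step.* Use the reduced space, so that $k=N-j$. Split the coordinates into two halves and whiten each half. Let $\Pi$ be any orthogonal projector of rank $j$.
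- *Step 1.* Repeat the following $\lceil\log(3\kappa)/\log(N/(C_1j))\rceil$ times, where $C_1$ is a large absolute constant. Observe $(I-\Pi)r$ for $j$ snapshots. Replace $\Pi$ by the projector onto the span of these observations.
- *Step 2.* Whiten the component $(I-\Pi)r$ and leave $\Pi r$ unchanged. Run Detector 1 with $K=CN$.

For balanced clutter it is enough to improve a single beam. The next detector is a version of the classical perturbation method [5], [6].

**Detector 3 (balanced clutter).**

- *Initial Step.* Use the reduced space. Write a snapshot as $(x,y)$, with $y=s^Tr$ and $x\in\mathbb R^d$. Estimate the covariance of $x$ by Steps 1–2 of Detector 1, with $K=3h\chi$ and $\delta=1/5$. Whiten $x$ with this estimate and put $\beta=0$.
- *Step 1.* Repeat the following $\lceil\log(3\kappa)\rceil$ times. Put $e=y-\beta^Tx$, and let $\tau^2$ be the average of $e^2$ over five snapshots. For each $i$, let $\hat g_i$ be the average of
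$$\frac{(e+\tau x_i)^2-(e'-\tau x_i')^2}{4\tau}$$
over $Cd$ pairs of fresh snapshots, treating $k$ indices at a time. Replace $\beta$ by $\beta+\hat g$.
- *Step 2.* Recompute $e$ and $\tau$, change to the coordinates $(x,e/\tau)$, and run Detector 1 with $K=C$.

### D. Theoretical property of the detectors

**Theorem 1.** *The following upper bounds hold.*

*(a) For every $k$, $m^*\le Cn^3k^{-2}(\log\kappa+C_0)$. With probability at least $0.98$, the same snapshots yield an estimate of $I+L+T$ satisfying (5) with $\delta=1/4$.*

*(b) If $k\le d$, then $m^*\le Cd^3k^{-2}\log\kappa+C_0n^7$.*

*(c) If $1\le j\le d/(2C_1)$, then $m^*\le \dfrac{j\log\kappa}{\log(d/(C_1j))}+C_0n^7$.*

*(d) If $k\ge d+1$, then $m^*\le C_0n^7$.*

*(e) If $k\le d$, then $m_\chi^*\le Cd^2k^{-1}\log\kappa+C_0n^7\log\chi$.*

## IV. The Limit on Every Detector

### A. Main Idea

To see the target, a receiver must at some time form a *quiet* beam, meaning one with little clutter in it. Quiet beams are also the most informative about the clutter. Knowledge therefore grows exponentially, and our task is to bound its rate of growth.

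We give the clutter matrix a Gaussian prior and follow the Fisher information $J_t$ of its posterior, in the spirit of Van Trees [15]. A snapshot increases $J_t$ in proportion to the inverse output covariance of the beams. A matrix Hardy inequality bounds this inverse covariance by the information already present. The increment has rank at most $k$. For $k\le d/2$, it follows that the log-volume of $J_t$ grows by only $O(k^2/d^2)$ per snapshot. The divergence calculation is the one behind the Efron–Morris estimator [16]. Log-determinant potentials are familiar from linear bandits [17].

We then place a weaker layer of clutter, of rank proportional to $d$, beneath the strong layer. Cancelling the weak layer requires on the order of $d$ independent beams, each already free of the strong layer. Each such beam adds about $\log\kappa$ to the log-volume. This accounts for $d^3k^{-2}\log\kappa$ snapshots.

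Near the breakpoint we use a delayed form of the same argument. For the smallest values of $j$ the Hardy inequality is unavailable, and we count sign changes of a determinant instead.

### B. Property of every detector

**Theorem 2.** *Let $1\le k\le d$ and $0<\varepsilon\le1/4$. There is $C_\varepsilon$, depending only on $\varepsilon$, such that the following holds for $\kappa\ge(C_0n)^{C_\varepsilon}$. If a receiver has both error probabilities at most $1/3$ with $m$ snapshots, then:*

*(a) $m\ge c\,j^3k^{-2}\log\kappa$, provided $j\ge8$;*

*(b) $m\ge(1-3\varepsilon)\,q\log\kappa/\log\rho_q$ for every integer $1\le q\le j-2$, where*
$$\rho_q=1+\frac{q(k+1)}{(j-q-1)^2};$$

*(c) $m\ge c\log\kappa/\log(2d)$.*

*Parts (b) and (c) hold even for balanced clutter, if $\chi\ge Cn^2$.*

Combining the two theorems gives our main result.

**Theorem 3.** *Let $1\le k\le d$, $j=d+1-k$ and $\kappa\ge(C_0n)^C$. Put*
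$$\Lambda=\frac{j}{\log(1+k^2/j^2)},\qquad \Lambda'=\frac{j}{\log(1+k/j)} .$$

*(a) $c\Lambda\log\kappa\le m^*\le C\Lambda\log\kappa+C_0n^7$.*

*(b) If $k\le d/2$ and $n\le2d$, then $m^*\asymp d^3k^{-2}\log\kappa$, with no additive term.*

*(c) If $\chi\ge Cn^2$, then $c\Lambda'\log\kappa\le m_\chi^*\le C\Lambda'\log\kappa+C_0n^7\log\chi$.*

*(d) As $j\to\infty$ and $j/d\to0$, both $\liminf_{\kappa\to\infty}m^*/\log\kappa$ and $\limsup_{\kappa\to\infty}m^*/\log\kappa$ equal $(1+o(1))\,j/\log(d/j)$.*

- **Remark 1.** The coefficient of $\log\kappa$ does not depend, up to absolute constants, on the number of sensors, the target dimension, the target power or the angle.
- **Remark 2.** Sequential stopping, as in [1], gains at most a constant factor. Suppose a detector has errors at most $1/10$ and expected length at most $m$. Stopping it at time $5m$ gives errors at most $3/10$, so Theorem 2 applies.
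- **Remark 3.** The lower bounds allow arbitrary weights and exact outputs. They therefore also apply to phase-only weights, switching networks and quantized channels.

## V. Further Discussion & Future Work

### A. Detecting and Learning

One might hope that a one-bit decision costs less than learning the background. For $k\le d/2$, $n\le2d$ and strong clutter, Theorems 1(a) and 3(b) show that it does not. The decision needs as many snapshots, up to a constant, as estimating the variance of every beam to within $25\%$.

The same results give the complexity of this estimation problem. Take $d=n-1$, $\dim H_S=1$, $\theta=\pi/4$ and $\mu=4$. Step 3 of Detector 1 then turns any estimate satisfying (5) with $\delta=1/4$ into a correct decision. Hence, for $k\le(n-1)/2$ and $\kappa\ge(Cn)^C$, learning a covariance of condition number at most $3\kappa$ to this accuracy takes $\Theta(n^3k^{-2}\log\kappa)$ adaptively compressed samples.

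### B. Future work

The leading constant for $k\ll d$ remains open. The additive term $C_0n^7$ has not been optimized, and we do not determine $m^*$ at moderate clutter power. It would also be useful to find the cost of a prescribed clutter spectrum, interpolating between $\Lambda'$ and $\Lambda$.

## VI. Conclusion

Blind subspace detection has a cost bounded in the clutter power exactly when the receiver has more channels than the clutter has dimensions. Below this threshold the cost is logarithmic in the clutter power, and we have found its coefficient up to absolute constants. With few channels, weak clutter hidden beneath strong clutter makes detection as expensive as learning.

## Appendix A. Proof of Theorem 1

### A. Two lemmas

*Proof of Lemma 1.* There are at most $4N/k$ groups. Suppose each block is an average of $\ell$ terms, and let $E$ be the error matrix before symmetrization. For unit vectors $u,v$, the quantity $\ell\,u^TEv$ is a sum of independent centered variables, with $\ell$ of them for each pair $(\mathcal I,\mathcal J)$. These have subexponential norm at most $C\|\Sigma\|\|u_{\mathcal I}\|\|v_{\mathcal J}\|$.

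Since $\sum_{\mathcal I,\mathcal J}\|u_{\mathcal I}\|^2\|v_{\mathcal J}\|^2=1$, Bernstein's inequality [18] gives
$$\mathbb P\{|u^TEv|>\delta\|\Sigma\|/2\}\le2e^{-c\ell\delta^2}.$$
Take a union bound over $u,v$ in a $1/4$-net of size at most $9^N$, with $\ell=CN\delta^{-2}$. Symmetrization does not increase the error. ∎

**Lemma 2.** *With probability at least $0.99$, and surely for the full space, there is $w_0\in\mathcal E\cap H_C^\perp$ with $s^Tw_0=1$ and $\|w_0\|^2\le h$. For the reduced space and balanced clutter, on the same event the covariance on $\mathcal E\cap s^\perp$ has condition number at most $3h\chi$.*

*Proof.* For the full space, rescale the projection of $s$ onto $H_C^\perp$, which has length at least $\sin\theta$.

For the reduced space, let $Q$ be an orthonormal basis of $H_C$, with $d'\le d$ columns. We may assume $d'\ge1$. Write $\mathcal E\cap s^\perp$ as the range of $\Omega=(I-ss^T)\Gamma$, where $\Gamma$ is an $n\times d$ Gaussian matrix. The columns of $Q^T\Omega$ are independent Gaussian vectors with covariance
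$$Q^T(I-ss^T)Q\succeq\sin^2\theta\,I .$$
By (3), with probability at least $0.99$ we have $\sigma_{d'}(Q^T\Omega)\ge c\sin\theta/\sqrt n$ and $\|\Omega\|\le C\sqrt n$. Take $w_0=s-\Omega(Q^T\Omega)^\dagger Q^Ts$, where $\dagger$ denotes the pseudoinverse.

If $d'=d$, the same bounds give $\|Q^Tv\|^2\ge\|v\|^2/h$ on the range of $\Omega$. For balanced clutter this implies $v^TLv\ge\kappa\|v\|^2/(h\chi)$, which proves the second claim. ∎

### B. Parts (a), (b) and (d)

Let $\Sigma_i$ be the covariance after $i$ repetitions of Step 1 of Detector 1, and let $K_i$ be its condition number. The matrix $\bar B$ has condition number at most $2$, so $K_{i+1}\le2K_i$ always.

Put $\lambda=\|\Sigma_i\|$. If the block estimate succeeds, then $\|B-\Sigma_i\|\le0.02\lambda$. Hence
$$1.96\,\Sigma_i\preceq\Sigma_i+0.96\lambda I\preceq\bar B\preceq\Sigma_i+1.04\lambda I\preceq(1+1.04K_i)\Sigma_i .$$
In this case $K_{i+1}\le0.52+0.54K_i$. Including the failure probability $0.01$ gives
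$$\mathbb EK_{i+1}\le0.52+0.56\,\mathbb EK_i .$$
The final condition number therefore has mean at most $3$, and it is at most $300$ with probability at least $0.99$. Step 2 then yields (5) with probability at least $0.98$. The number of snapshots is at most
$$CN^3k^{-2}(\log K+\delta^{-2}). \tag{8}$$

Suppose (5) and the event of Lemma 2 hold. Under $\mathcal H_1$ we have $\Sigma\succeq I+\mu ss^T$, so $V\ge(1-\delta)\mu>\mu/2$. Under $\mathcal H_0$, the beam $w_0$ gives $V\le2\delta h\le\mu/4$. The decision is therefore correct.

The full space gives (a). The reduced space has $\delta^{-2}\le C_0n^4$ and gives (b). If $k\ge d+1$, the receiver observes the whole reduced space. It obtains (5) directly from a sample covariance, which proves (d).

### C. Part (c)

We take $C_1\ge15$, so that $N\ge30j$. Each half of the coordinates then fits into $k$ channels. In this subsection $\Sigma$ denotes the covariance after the Initial Step of Detector 2. By (5), with probability at least $0.99$ its two diagonal blocks have spectrum in $[1/2,2]$. On this event,
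$$(6\kappa)^{-1}I\preceq\Sigma\preceq4I,$$
and by interlacing at least $N/2$ eigenvalues of $\Sigma$ are at least $1/2$. We condition on such a $\Sigma$.

Consider one repetition of Step 1. Put $u=\operatorname{tr}(\Pi\Sigma^{-1})$, and let $X\in\mathbb R^{N\times j}$ contain the new observations. The updated value of $u$ is
$$u'=\operatorname{tr}\big[(X^TX)^{-1}X^T\Sigma^{-1}X\big]\le\sigma_j(X)^{-2}\,\|\Sigma^{-1/2}X\|_F^2 .$$
Given $\Pi$, the columns of $X$ are independent with covariance $\Sigma_\perp=(I-\Pi)\Sigma(I-\Pi)$. This matrix has at least $N/2-j\ge N/3$ eigenvalues that are at least $1/2$. So (4) gives $\mathbb E\sigma_j(X)^{-4}\le C/N^2$. Also,
$$\mathbb E\|\Sigma^{-1/2}X\|_F^2=j\big[N-2j+\operatorname{tr}(\Sigma^{-1}\Pi\Sigma\Pi)\big]\le j(N+4u).$$
A centered Gaussian vector $\xi$ satisfies $\mathbb E\|\xi\|^4\le3(\mathbb E\|\xi\|^2)^2$. The Cauchy–Schwarz inequality now gives, for a large enough absolute constant $C_1$,
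$$\mathbb E[u'\mid\Pi]\le C_1j+\frac{C_1j}{N}\,u .$$
Initially $u\le6\kappa j$, and $C_1j/N\le1/2$. At the end of Step 1 we therefore have $\mathbb Eu\le Cj$. Thus $u\le CN$ with probability at least $0.99$.

Since $\|\Sigma^{-1/2}\Pi\Sigma^{-1/2}\|\le u$, we have $\Pi\preceq u\Sigma$. Moreover, $\Sigma\preceq2\Sigma_\perp+8\Pi$ and $\Sigma_\perp\preceq2\Sigma+8\Pi$. Together these give
$$\tfrac18\Sigma\preceq\Sigma_\perp+\Pi\preceq(2+9u)\Sigma .$$
By (5), the whitening in Step 2 leaves a condition number of at most $CN$, with probability at least $0.99$. By (8), all stages other than Step 1 cost at most $C_0n^7$ snapshots. The failure probabilities sum to less than $1/10$. This proves (c).

### D. Part (e)

By Lemma 2 and (8), the Initial Step of Detector 3 costs at most $C_0n^7\log\chi$ snapshots. With probability at least $0.97$, it gives $x$ a covariance $\Sigma_x$ with $\|\Sigma_x-I\|\le1/4$.

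Let $\beta_*$ be the regression coefficient of $y$ on $x$, and let $v_*\ge1$ be the residual variance. With $z=\beta_*-\beta$, the variance of $e$ is $v=v_*+z^T\Sigma_xz$. Given $\tau$, the vector $\hat g$ has mean $\mathbb E[ex]=\Sigma_xz$, and each averaged term has variance at most $C(v+\tau^2)^2/\tau^2$.

The variable $5\tau^2/v$ is chi-square with five degrees of freedom, so this bound has mean at most $Cv$. Taking $Cd$ pairs thus makes $\mathbb E\|\hat g-\Sigma_xz\|^2\le v/20$. The updated variance satisfies
$$\mathbb E[v'\mid\beta]\le v_*+\tfrac1{16}z^T\Sigma_xz+\tfrac1{16}v\le v_*+v/8 .$$
Initially $v\le3\kappa$. After Step 1 we have $\mathbb Ev\le3v_*$, so $v\le300v_*$ with probability at least $0.99$.

In Step 2 we have $\tau^2\asymp v$ with probability at least $0.99$. The covariance of $(x,e/\tau)$ then has bounded norm, first block $\Sigma_x$, and Schur complement $v_*/\tau^2\ge c$. Its condition number is therefore bounded. Step 1 uses at most $Cd^2k^{-1}\log\kappa$ snapshots, and the failure probabilities again sum to less than $1/10$. ∎

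## Appendix B. Proof of Theorem 2

### A. Reduction to quiet beams

Put $\nu=Cn/\kappa$, with $C$ large. Each claimed lower bound is at most $n^3\log\kappa$. By choosing $C_\varepsilon$ large, we may therefore assume
$$\max(m,\ C_0n)\le\nu^{-\varepsilon/20},\qquad \log(1/\nu)\ge(1-\varepsilon)\log\kappa. \tag{9}$$
Fix integers $a\ge1$ and $b\ge0$ with $a+b=d$. Let $G\in\mathbb R^{n\times a}$ and $G'\in\mathbb R^{n\times b}$ be independent Gaussian matrices. Define the normalized snapshots
$$\tilde r_t=Gx_t+\nu^{1/4}G'x'_t+\nu^{1/2}w_t,$$
where $x_t,x'_t,w_t$ are independent standard Gaussian vectors. Given $G$ and $G'$, their covariance is
$$\tilde\Sigma=GG^T+\nu^{1/2}G'G'^T+\nu I .$$
There is no loss in requiring each $W_t$ to have orthonormal columns.

**Lemma 3.** *Suppose that every receiver fed with $\tilde r_1,\dots,\tilde r_m$ satisfies*
$$\mathbb P\big\{W_t^T\tilde\Sigma W_t\succeq\nu^{1-\varepsilon}I\ \text{ for all }t\le m\big\}\ge0.9. \tag{10}$$
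*Then no receiver solves Problem 3 with $m$ snapshots and both errors at most $1/3$. If $b=0$, this holds for balanced clutter with $\chi\ge Cn^2$.*

*Proof.* Put $\eta=\min\{1,\ c\,n^{-1}\cot\theta\}$ and $D=I-P_S+\eta P_S$. Define
$$L=\nu^{-1}D\,(GG^T+\nu^{1/2}G'G'^T)\,D .$$
By (3), with probability at least $0.97$,
$$\|[G,G']\|\le C\sqrt n,\qquad \sigma_d\big((I-P_S)[G,G']\big)\ge c/\sqrt n .$$
On this event $\|L\|\le\kappa$, and every $v$ in the range of $L$ satisfies $\|P_Sv\|\le\cot\theta\,\|(I-P_S)v\|$. So $L$ is admissible. If $b=0$, its $d$ nonzero eigenvalues are at least $\kappa/(Cn^2)$.

Take $T=\mu P_S$ under $\mathcal H_1$. Under $\mathcal H_0$, the snapshot $r_t$ has the law of
$$\nu^{-1/2}D\tilde r_t+(I-D^2)^{1/2}w'_t,$$
where $w'_t$ is fresh Gaussian noise. Under $\mathcal H_1$ the same holds after adding $\nu\mu\eta^{-2}P_S$ to $\tilde\Sigma$. A receiver can generate $w'_t$ itself. Hence any $k$-channel receiver for $r_t$ can be simulated by one for $\tilde r_t$.

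Whenever the inequality in (10) holds at time $t$, (6) bounds the conditional TV distance between the hypotheses by $C\sqrt k\,\mu\eta^{-2}\nu^{\varepsilon}$. By (7) and (9), the joint laws of clutter, private randomness and observations are within distance $0.2$. The two errors, averaged over $L$, thus sum to at least $0.8$. A receiver with errors at most $1/3$ would make this sum at most $2/3+0.06<0.8$. ∎

### B. The Hardy inequality and the growth of information

**Lemma 4.** *Let $G\in\mathbb R^{n\times a}$ have density $\pi=e^{-\|G\|_F^2/2}\psi$. Assume that $\psi$ is smooth, positive and bounded, and that $\nabla\log\psi$ has polynomial growth. Fix $W\in\mathbb R^{n\times k}$, with $a\ge k+2$. Put*
$$S=\nabla\log\pi(G),\qquad M=W^TG,\qquad R=(MM^T+\nu I)^{-1}.$$
*Then*
$$(a-k-1)^2\ \mathbb E[WRW^T]\preceq\mathbb E[SS^T].$$

*Proof.* Fix $v\in\mathbb R^n$ and put $u=W^Tv$. Consider the vector field $\Phi(G)=v\,u^TRM$ on $\mathbb R^{n\times a}$. Moving $G$ in the direction $ve_i^T$ moves $M$ in the direction $ue_i^T$. Differentiating $u^TRMe_i$ in this direction and summing over $i\le a$ gives
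$$\operatorname{div}\Phi=\big(a-\operatorname{tr}(M^TRM)\big)\,u^TRu-u^TRMM^TRu .$$
We have $\operatorname{tr}(M^TRM)\le k$ and $RMM^TR\preceq R$. Hence $\operatorname{div}\Phi\ge(a-k-1)u^TRu$.

The assumptions on $\psi$ justify integration by parts. It gives
$$(a-k-1)\,\mathbb E[u^TRu]\le-\mathbb E\langle S^Tv,\ M^TRu\rangle\le\big(\mathbb E\|S^Tv\|^2\big)^{1/2}\big(\mathbb E[u^TRu]\big)^{1/2}.$$
Since $R\preceq\nu^{-1}I$, the last factor is finite. Squaring and cancelling proves the claim. ∎

Let $\omega$ consist of the receiver's private randomness, $G'$, and all the $x'_t$. It is independent of $G$ and of all $x_t,w_t$. Put
$$y_t=W_t^T(Gx_t+\nu^{1/2}w_t),\qquad \mathcal F_t=\sigma(\omega,y_1,\dots,y_t).$$
The receiver's first $t$ observations are $\mathcal F_t$-measurable, so $W_{t+1}$ is too. Write $M_t=W_t^TG$ and $R_t=(M_tM_t^T+\nu I)^{-1}$. The density of $G$ given $\mathcal F_t$ is
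$$\pi_t(G)\propto e^{-\|G\|_F^2/2}\prod_{i\le t}(\det R_i)^{1/2}\,e^{-y_i^TR_iy_i/2}.$$
It satisfies the assumptions of Lemma 4. Define $S_t=\nabla\log\pi_t(G)$ and $J_t=\mathbb E[S_tS_t^T\mid\mathcal F_t]$. In particular, $J_0=aI_n$.

**Lemma 5.** *For every $t\ge1$,*
$$\mathbb E[J_t\mid\mathcal F_{t-1}]\preceq J_{t-1}+(k+1)\,W_t\,\mathbb E[R_t\mid\mathcal F_{t-1}]\,W_t^T .$$

*Proof.* Given $G$ and $\mathcal F_{t-1}$, the vector $\xi=R_t^{1/2}y_t$ is standard Gaussian. Differentiating the last likelihood factor gives
$$S_t-S_{t-1}=W_tR_t^{1/2}(\xi\xi^T-I)R_t^{1/2}M_t .$$
This increment has conditional mean zero, so the cross terms in $S_tS_t^T$ vanish in expectation. To bound the remaining term, use $R_t^{1/2}M_tM_t^TR_t^{1/2}\preceq I$ and $\mathbb E(\xi\xi^T-I)^2=(k+1)I$. ∎

It remains to verify (10) whenever $m$ is below the relevant bound.

### C. Part (a)

Take $b=\lfloor j/2\rfloor$ and $a=d-b$. Since $j\ge8$, we have $a-k-1\ge j/4$. Put
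$$\gamma=\frac{k+1}{(a-k-1)^2}\le\frac{32k}{j^2},\qquad F_t=W_tR_t^{1/2}.$$

*The volume grows slowly.* The increment in Lemma 5 has rank at most $k$. By Lemma 4 it is at most $\gamma J_{t-1}$. Jensen's inequality and (2) give
$$\mathbb E\log\det(I+J_m/n^2)\le n\log(1+a/n^2)+mk\gamma\le1+mk\gamma .$$
Lemma 4, applied to $\pi_m$, also gives $\mathbb E[F_tF_t^T\mid\mathcal F_m]\preceq J_m$ for each $t\le m$. A second use of Jensen's inequality yields
$$\mathbb E\log\det\Big(I+\frac1{mn^2}\sum_{t\le m}F_tF_t^T\Big)\le1+mk\gamma. \tag{11}$$

*Few directions are cleared of the strong clutter.* Put $\zeta=\nu^{-1/8}$. We define increasing subspaces $U_t$, with projectors $\Pi_t$, starting from $U_0=\{0\}$. Take a singular value decomposition
$$(I-\Pi_{t-1})F_t=\sum_i\sigma_iv_iz_i^T .$$
Obtain $U_t$ by adjoining to $U_{t-1}$ each $v_i$ with $\sigma_i>\zeta$. Then
$$\|(I-\Pi_t)F_t\|\le\zeta. \tag{12}$$

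To each adjoined $v_i$ associate the vector $f_i=F_tz_i\in\sigma_iv_i+U_{t-1}$. List these vectors in order over all times. Each is at distance more than $\zeta$ from the span of its predecessors. Also $\sum f_if_i^T\preceq\sum_tF_tF_t^T$, because the $z_i$ at a given time are orthonormal.

By (1) and (9), the determinant in (11) is at least $\nu^{-\dim U_m/8}$. Markov's inequality gives
$$\mathbb P\{\dim U_m>b\}\le\frac{8(1+mk\gamma)}{(b+1)\log(1/\nu)}\le0.05 \tag{13}$$
whenever $m\le cj^3k^{-2}\log\kappa$.

*The weak clutter covers those directions.* Let $O\in\mathbb R^{n\times b}$ contain the first $b$ adjoined vectors $v_i$. If there are fewer than $b$, complete them to an orthonormal list by a fixed rule.

Consider a modified experiment in which the receiver observes
$$W_t^T\big(Gx_t+\nu^{1/2}w_t+\nu^{1/4}\Pi_tG'x'_t\big).$$
This is well defined because $\Pi_t$ depends only on $G$ and $W_1,\dots,W_t$. Fix all underlying random variables other than $G'$. The modified experiment then accesses $G'$ only through the products $G'^Tv_i$. Each $v_i$ is determined by the earlier products and is orthogonal to the earlier vectors. By Gaussian conditioning, $G'^TO$ is a $b\times b$ Gaussian matrix in this experiment.

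Now compare the two experiments, given $G$, $\omega$ and a common past. Their next observations are Gaussian with the same covariance $R_t^{-1}$. By (12), their Kullback–Leibler divergence is
$$\tfrac12\nu^{1/2}\|F_t^T(I-\Pi_t)G'x'_t\|^2\le\tfrac12\nu^{1/4}\|G'x'_t\|^2 .$$
The total divergence is at most $mn^2\nu^{1/4}$. By (9) and Pinsker's inequality, the joint laws are within TV distance $0.01$. Together with (3), this shows that in the original experiment
$$\sigma_b(G'^TO)\ge c/\sqrt n,\qquad \|G'\|\le C\sqrt n \tag{14}$$
with probability at least $0.97$.

*No beam is quiet.* Suppose that (14) holds and $\dim U_m\le b$. Every beam at time $t$ is a multiple of some $f=F_tz$ with $\|z\|=1$. For this vector,
$$f^T\tilde\Sigma f=1+\nu^{1/2}\|G'^Tf\|^2 .$$
If $\|f\|\le\nu^{-3/8}$, the first term is at least $\nu^{3/4}\|f\|^2$. Otherwise, (12) and (14) give
$$\|G'^Tf\|\ge\frac c{\sqrt n}(\|f\|-\zeta)-C\sqrt n\,\zeta\ge\frac{c}{2\sqrt n}\|f\| .$$
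By (9), the second term is then at least $\nu^{3/4}\|f\|^2$. Since $\varepsilon\le1/4$, (13) and (14) establish (10). This proves (a).

### D. Part (b)

Take $a=d$ and $b=0$, and fix $t\ge0$. Enlarge $\mathcal F_t$ to a $\sigma$-field $\mathcal G$ by revealing $x_i$, $w_i$ and the entire vector $Gx_i$ for $t<i<t+q$. Then $W_{t+1},\dots,W_{t+q}$ are all $\mathcal G$-measurable.

Let $Q\in\mathbb R^{d\times(d-q+1)}$ be an orthonormal basis for the orthogonal complement of the revealed $x_i$. These $x_i$ and $w_i$ are independent of $(G,\mathcal F_t)$. So the density of $GQ$ given $\mathcal G$ is the normalized restriction of $\pi_t$ to an affine slice. Its score is $S_tQ$.

For $t<i\le t+q$ we have
$$R_i\preceq(W_i^TGQQ^TG^TW_i+\nu I)^{-1}.$$
Apply Lemma 4 to $GQ$, noting that $(d-q+1)-k-1=j-q-1\ge1$. Taking traces and expectations gives
$$\mathbb E\operatorname{tr}R_i\le\frac{\mathbb E\|S_tQ\|_F^2}{(j-q-1)^2}\le\frac{\mathbb E\operatorname{tr}J_t}{(j-q-1)^2}. \tag{15}$$
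Lemma 5 now yields $\mathbb E\operatorname{tr}J_{t+q}\le\rho_q\,\mathbb E\operatorname{tr}J_t$. Iterating over multiples of $q$ and using (15) again, we find
$$\mathbb E\operatorname{tr}R_i\le n^2\rho_q^{m/q}\qquad\text{for all }i\le m .$$

Here $R_i^{-1}=W_i^T\tilde\Sigma W_i$. The event in (10) therefore fails with probability at most $mn^2\rho_q^{m/q}\nu^{1-\varepsilon}$. If $m\le(1-3\varepsilon)q\log\kappa/\log\rho_q$, then (9) gives $\rho_q^{m/q}\le\nu^{-1+2\varepsilon}$. The failure probability is then at most $mn^2\nu^\varepsilon\le0.1$. This proves (b).

### E. Part (c)

Take $a=d$ and $b=0$. We may assume $k=d$, since a receiver can ignore extra channels. Each $M_t$ is then square. Write $\varsigma_t=\sigma_d(M_t)$.

Fix $t$ and $\delta>0$, and let $\Gamma\in\mathbb R^{n\times d}$ be an independent Gaussian matrix. Given $\Gamma$, let $\Delta(\Gamma)$ be the TV distance between the laws of
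$$(G,\omega,y_1,\dots,y_{t-1})\qquad\text{and}\qquad(G+\delta\Gamma,\omega,y_1,\dots,y_{t-1}).$$
Under the second law, the observations are generated from the first coordinate minus $\delta\Gamma$. Discarding the common additive noise and using (6), the conditional distance at step $i$ is at most
$$\min\{1,\ C\delta\|M_i^{-1}W_i^T\Gamma\|_F\},$$
read as $1$ if $M_i$ is singular. The first inequality in (7), averaged over $\Gamma$, gives
$$\mathbb E\Delta(\Gamma)\le\delta n+\sum_{i<t}\mathbb E\min\{1,\ Cd\delta/\varsigma_i\}. \tag{16}$$

The matrix $A=W_t^T\Gamma$ is Gaussian and independent of $M_t$. Consider the number of distinct negative real roots of $z\mapsto\det(M_t+zA)$. This statistic lies in $[0,d]$. Replacing $G$ by $G+\delta\Gamma$, with the observations held fixed, increases it by the number of roots in $[0,\delta)$. Therefore
$$\mathbb P\{\det(M_t+zA)=0\text{ for some }z\in[0,\delta)\}\le d\,\mathbb E\Delta(\Gamma). \tag{17}$$

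Condition on $M_t$ and suppose $\varsigma_t\le\delta/2$. We claim that such a root exists with probability at least $1/4$. If $M_t$ is singular, then $z=0$ is a root. Otherwise, choose a singular matrix $M$ with $\|M_t-M\|_F=\varsigma_t$, and a unit vector $v$ with $Mv=0$.

Right multiplication by $I-2vv^T$ fixes $M$, preserves the law of $A$, and reverses the sign of determinants. Thus $\det(M+\delta A)$ takes each sign with probability $1/2$. By (6), $\det(M_t+\delta A)$ takes each sign with probability at least $1/4$. A sign opposite to that of $\det M_t$ forces a root, which proves the claim.

Taking $\delta=2z$ in (16) and (17), we obtain
$$\mathbb P\{\varsigma_t\le z\}\le8n^2z+4d\sum_{i<t}\mathbb E\min\{1,\ Cdz/\varsigma_i\}.$$
Put $\phi_t=\sup_{z>0}z^{-1/2}\,\mathbb P\{\varsigma_t\le z\}$. For every $z>0$,
$$\mathbb E\min\{1,z/\varsigma_i\}\le\int_0^1\mathbb P\{\varsigma_i\le z/u\}\,du\le2\sqrt z\,\phi_i .$$
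Values $z\ge1$ contribute at most $1$ to the supremum. Hence
$$\phi_t\le8n^2+Cd^{3/2}\sum_{i<t}\phi_i,\qquad\text{and so}\qquad \sum_{t\le m}\phi_t\le8n^2(1+Cd^{3/2})^m .$$
It follows that
$$\mathbb P\Big\{\min_{t\le m}\varsigma_t^2\le\nu^{1/2}\Big\}\le8n^2(1+Cd^{3/2})^m\,\nu^{1/8}.$$
By (9), this is at most $0.1$ when $m\le c\log\kappa/\log(2d)$. Thus (10) holds, which proves (c). ∎

## Appendix C. Proof of Theorem 3

If $k\le j$, then $\Lambda\asymp d^3/k^2$ and $\Lambda'\asymp d^2/k$. If $k>j$, then $\Lambda\asymp\Lambda'\asymp j/\log(1+d/j)$.

For the lower bounds, use Theorem 2 with $\varepsilon=1/4$. Suppose first that $j\ge8$. Taking $q=\lfloor j/2\rfloor$ gives $\rho_q\le1+16k/j$, so Theorem 2(b) yields $c\Lambda'\log\kappa$, even for balanced clutter. This also gives $c\Lambda\log\kappa$ when $k>j$. When $k\le j$, Theorem 2(a) gives $c\Lambda\log\kappa$. If instead $j<8$, then $k\ge d/7$, and both $\Lambda$ and $\Lambda'$ are at most $C/\log(2d)$. Theorem 2(c) covers this case.

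For the upper bound in (a), use Theorem 1(c) when $j\le d/(2C_1)$. Otherwise $\Lambda\ge j^3/k^2\ge cd^3/k^2$, and Theorem 1(b) applies. The upper bound in (b) follows from Theorem 1(a), after enlarging the constant $C_0$ in the condition on $\kappa$. The upper bound in (c) follows from Theorem 1(e) when $k\le j$, and from (a) when $k>j$.

For (d), let $\kappa\to\infty$ and then $\varepsilon\to0$ in Theorem 2(b). Together with Theorem 1(c), this gives
$$\frac q{\log\rho_q}\le\liminf_{\kappa\to\infty}\frac{m^*}{\log\kappa}\le\limsup_{\kappa\to\infty}\frac{m^*}{\log\kappa}\le\frac j{\log(d/(C_1j))}.$$
Fix $\alpha\in(0,1)$ and take $q=\lfloor(1-\alpha)j\rfloor-1$. Then $\rho_q\le1+(d+1)/(\alpha^2j)$. Let $j\to\infty$ and $j/d\to0$, and finally let $\alpha\to0$. ∎

## References

[1] H. Shi, H. Zhang and X. Wang, "The volume-correlation subspace detector," arXiv:1406.1286, 2014.

[2] L. L. Scharf and B. Friedlander, "Matched subspace detectors," *IEEE Trans. Signal Process.*, vol. 42, 1994.

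[3] I. S. Reed, J. D. Mallett and L. E. Brennan, "Rapid convergence rate in adaptive arrays," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 10, 1974.

[4] I. P. Kirsteins and D. W. Tufts, "Adaptive detection using low rank approximation to a data matrix," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 30, 1994.

[5] B. Widrow and J. M. McCool, "A comparison of adaptive algorithms based on the methods of steepest descent and random search," *IEEE Trans. Antennas Propag.*, vol. 24, 1976.

[6] A. Cantoni, "Application of orthogonal perturbation sequences to adaptive beamforming," *IEEE Trans. Antennas Propag.*, vol. 28, 1980.

[7] Y. Noam and A. J. Goldsmith, "Blind null-space learning for MIMO underlay cognitive radio with primary user interference adaptation," *IEEE Trans. Wireless Commun.*, vol. 12, 2013.

[8] W. Zhang et al., "Hybrid interference mitigation using analog prewhitening," arXiv:2103.02791, 2021.

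[9] G. Marti, O. Castañeda, S. Jacobsson, G. Durisi, T. Goldstein and C. Studer, "Hybrid jammer mitigation for all-digital mmWave massive MU-MIMO," arXiv:2111.13055, 2021.

[10] T. S. Cousik, R. Rangaraj, N. Tripathi, J. H. Reed, D. Jakubisin and J. Kraft, "Hybrid SMI realization via matrix completion and Riemannian manifold optimization on narrowband sub-array based architectures," arXiv:2604.18748, 2026.

[11] M. Azizyan, A. Krishnamurthy and A. Singh, "Extreme compressive sampling for covariance estimation," arXiv:1506.00898, 2015.

[12] A. Gonen, D. Rosenbaum, Y. C. Eldar and S. Shalev-Shwartz, "Subspace learning with partial information," *J. Mach. Learn. Res.*, vol. 17, 2016.

[13] O. Shamir, "On the complexity of bandit and derivative-free stochastic convex optimization," *Proc. COLT*, 2013.

[14] G. Kamath, J. Li, V. Singhal and J. Ullman, "Privately learning high-dimensional distributions," *Proc. COLT*, 2019.

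[15] H. L. Van Trees, *Detection, Estimation, and Modulation Theory, Part I*. Wiley, 1968.

[16] B. Efron and C. Morris, "Empirical Bayes on vector observations: An extension of Stein's method," *Biometrika*, vol. 59, 1972.

[17] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *Proc. NIPS*, 2011.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] A. Edelman, "Eigenvalues and condition numbers of random matrices," *SIAM J. Matrix Anal. Appl.*, vol. 9, 1988.

[20] Z. Chen and J. J. Dongarra, "Condition numbers of Gaussian random matrices," *SIAM J. Matrix Anal. Appl.*, vol. 27, 2005.
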